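# A Hold-Out Proof of the Generalization Bound for Cost-Sensitive Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-Sensitive Positive and Unlabeled learning (CSPU) trains a classifier on imbalanced data without negative labels. Its main guarantee, due to Chen, Gong and Yang, is a margin bound derived through Rademacher complexity. However, this bound is false in its stated generality, so no proof at full strength exists. Therefore, this paper gives an elementary proof of a corrected bound. Specifically, we delete a block of training examples so small that the decision function moves by at most half of the margin, and use this block as a hold-out set. Only strong convexity, Hoeffding's lemma and Jensen's inequality are needed. The corrected bound has the published convergence rate for every margin $\rho$ and confidence level $1-\delta$. When the positive class is the minority and $\rho\ln(15/\delta)\le4$, it implies the published inequality with its exact constants, even without its last term. Counterexamples show that this restriction is necessary up to a constant factor.

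*Keywords:* positive and unlabeled learning (PU learning), cost-sensitive learning, generalization bound, algorithmic stability

## 1. Introduction

In Positive and Unlabeled learning (PU learning), the learner receives one sample from the positive class and another from the whole population. To handle a rare positive class, Chen et al. [1] introduced CSPU, which minimizes a regularized risk with false negative cost $c_1$ and false positive cost $c_{-1}$.

Let $\pi$ be the class prior, $\lambda$ the regularization parameter, $B$ a bound on the feature norm, and $n=n_{\rm p}+n_{\rm u}$ the total number of positive and unlabeled examples. For a margin $\rho>0$, write

$$
C=\pi c_1+(1-\pi)c_{-1},\qquad
\varepsilon_{\rm p}=\frac{2B\sqrt C}{\rho\sqrt{\lambda n_{\rm p}}},\qquad
\varepsilon_{\rm u}=\frac{2B\sqrt C}{\rho\sqrt{\lambda n_{\rm u}}}.
$$

The main theorem of [1] (Theorem 2 there) compares the classification error $R$ of the learned classifier $\hat{\boldsymbol\alpha}$ with its empirical margin error $\hat R_\rho$. It asserts that, with probability at least $1-\delta$,

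$$
R(\hat{\boldsymbol\alpha})-\hat R_\rho(\hat{\boldsymbol\alpha})\le
\varepsilon_{\rm p}+\varepsilon_{\rm u}+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1}
$$

The published argument introduces a ramp loss and invokes the Rademacher generalization theorem, which rests on symmetrization and McDiarmid's inequality. It then applies the contraction lemma, bounds $\|\hat{\boldsymbol\alpha}\|$, and estimates the complexity of a Hilbert ball.

Unfortunately, two steps are invalid. Firstly, the bound $\|\hat{\boldsymbol\alpha}\|^2\le C/\lambda$ is deduced from [1, Eq. (49)] by discarding the empirical PU risk, which can be negative. Secondly, [1, Eq. (46)] uses the deviation term of a single average over $n$ examples, although the estimator combines two separate averages.

In this paper, we replace the whole argument by a hold-out estimate. Our contributions are the following:

- We give a short, self-contained proof of a bound of order $\mathcal O(1/\sqrt{n_{\rm p}}+1/\sqrt{n_{\rm u}})$ for all parameter values. It has the same dependence on $B$, $C$ and $\lambda$ as (1), and uses none of the tools of the published argument listed above.
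- We recover (1) exactly whenever $\rho\ln(15/\delta)\le\min(4,\pi^{-2})$.
- We show that (1) can fail whenever $\rho\ln(15/\delta)$ exceeds a constant determined by the prior and the costs. Moreover, correcting only its last term cannot repair it for all margins.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 contains the proof and the counterexamples, and Section 5 concludes.

## 2. Related Work

This section covers the two lines of research on which our analysis draws.

### 2.1. PU Learning

Du Plessis et al. developed unbiased PU risk estimators [2] and made them convex with the double hinge loss [3]. Niu et al. [4] proved Rademacher bounds with a separate deviation term for each sample. However, they work with a function class fixed in advance, so applying their bounds to CSPU requires a norm estimate. Kiryo et al. [5] observed that the unbiased empirical risk can become negative and cause overfitting. Our first counterexample is an instance of this phenomenon.

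### 2.2. Stability and Hold-Out Estimates

Bousquet and Elisseeff [6] proved that regularized kernel methods are stable, and derived margin bounds through McDiarmid's inequality. Lemma 3 below is their stability argument. Their bounds scale as $1/\lambda$ rather than $1/\sqrt\lambda$. Feldman and Vondrák [7] improved the general theory with tools from differential privacy. Their theorem, applied to a ramp loss on each sample, also gives the order of our bound, with larger constants. Sharper rates follow from the more involved moment inequalities of Bousquet et al. [8] and Nguyen-Cung and Nguyen [9].

Deleting blocks of examples to obtain exponential inequalities goes back to Devroye and Wagner [10], and it is also used for stable compression schemes [11]. Averaging dependent estimates by Jensen's inequality is Hoeffding's method for U-statistics [12], and Blum et al. [13] used such averaging for cross-validation. The closest result to our argument is that of Cornec [14], who bounded the cross-validation error of stable predictors by a Hoeffding term plus a bias proportional to the block size. Balancing these two terms gives a cube-root rate.

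Our observation is that the margin removes this bias if the hold-out classifier is tested at the threshold $\rho/2$. Half-margin thresholds are themselves classical [15]. Hence the ingredients are known, and our contribution is their combination into a short proof, together with the counterexamples.

## 3. The CSPU Algorithm

This section recalls the model and the objective analyzed in [1, Section 5.2].

### 3.1. Problem Setting

Let $P_{\rm p}$ and $P_{\rm n}$ be the laws of the input $\boldsymbol X$ given $Y=+1$ and $Y=-1$. Let $\pi=\Pr(Y=+1)\in(0,1)$ and $P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n}$. For $s\in\{{\rm p},{\rm u}\}$, we observe $\mathbf x^s_1,\dots,\mathbf x^s_{n_s}\sim P_s$, and all examples are independent.

Let $\phi$ be a measurable map into a separable Hilbert space $\mathcal H$. Each $\boldsymbol\alpha\in\mathcal H$ defines $f(\mathbf x)=\langle\boldsymbol\alpha,\phi(\mathbf x)\rangle$. As in [1], we set $R(\boldsymbol\alpha)=\Pr(Yf(\boldsymbol X)\le0)$ and

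$$
\hat R_\rho(\boldsymbol\alpha)=\frac{2\pi}{n_{\rm p}}\sum_{i=1}^{n_{\rm p}}\mathbb 1[f(\mathbf x_i^{\rm p})\le\rho]
+\frac1{n_{\rm u}}\sum_{i=1}^{n_{\rm u}}\mathbb 1[-f(\mathbf x_i^{\rm u})\le\rho]-\pi. \tag{2}
$$

Since $(1-\pi)P_{\rm n}=P_{\rm u}-\pi P_{\rm p}$, we have

$$
\begin{aligned}
R(\boldsymbol\alpha)&=\pi P_{\rm p}(f\le0)+P_{\rm u}(f\ge0)-\pi P_{\rm p}(f\ge0)\\
&\le2\pi P_{\rm p}(f\le0)+P_{\rm u}(-f\le0)-\pi.
\end{aligned} \tag{3}
$$

### 3.2. Cost-Sensitive PU Classification

Let $c_1\ge c_{-1}>0$ and $\lambda>0$. Write $\ell(z)=\max(-z,0,\frac{1-z}2)$ for the double hinge loss, and put $g(z)=c_1\ell(z)-c_{-1}\ell(-z)$. Following [1, Eqs. (12) and (49)], CSPU returns the minimizer $\hat{\boldsymbol\alpha}$ of

$$
J(\boldsymbol\alpha)=\frac\lambda2\|\boldsymbol\alpha\|^2
+\sum_{i=1}^{n_{\rm p}}\frac{\pi}{n_{\rm p}}\,g(f(\mathbf x_i^{\rm p}))
+\sum_{i=1}^{n_{\rm u}}\frac{c_{-1}}{n_{\rm u}}\,\ell(-f(\mathbf x_i^{\rm u})). \tag{4}
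$$

We denote its decision function by $\hat f$.

The loss $\ell$ is convex with slopes in $[-1,0]$, and $\ell(-z)=\ell(z)+z$. Hence $g(z)=(c_1-c_{-1})\ell(z)-c_{-1}z$ is convex with slopes in $[-c_1,-c_{-1}]$. In particular, $J$ is continuous and $\lambda$-strongly convex, so its minimizer exists and is unique.

## 4. Theoretical Analyses

We first prove the corrected bound, and then show why (1) needs a restriction.

### 4.1. Generalizability Analysis

**Theorem 1.** *Suppose that $\|\phi(\mathbf x)\|\le B$ for all $\mathbf x$. Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
R(\hat{\boldsymbol\alpha})-\hat R_\rho(\hat{\boldsymbol\alpha})
\le B\sqrt{\frac{C\ln(15/\delta)}{\lambda\rho}}\left(\frac{2\pi}{\sqrt{n_{\rm p}}}+\frac1{\sqrt{n_{\rm u}}}\right)
=\frac{\sqrt{\rho\ln(15/\delta)}}2\,(2\pi\varepsilon_{\rm p}+\varepsilon_{\rm u}). \tag{5}
$$

*In particular, if $\rho\ln(15/\delta)\le\min(4,\pi^{-2})$, then (1) holds even with its last term removed.*

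We need two standard lemmas, whose proofs are included.

**Lemma 2. (Hoeffding's Lemma, [12])** *If $\xi\in\{0,1\}$ has mean $q$, then $\mathbb E\,e^{v(q-\xi)}\le e^{v^2/8}$ for all $v\in\mathbb R$.*

*Proof.* The function $v\mapsto\ln\mathbb E\,e^{v(q-\xi)}$ and its derivative vanish at $0$. Its second derivative is the variance of a Bernoulli variable, which is at most $1/4$. □

**Lemma 3. (Stability under Deletion, [6])** *Suppose that $\|\phi(\mathbf x)\|\le B$ for all $\mathbf x$. Delete $k_{\rm p}$ positive and $k_{\rm u}$ unlabeled summands from (4), keeping all other weights unchanged. The decision function $f'$ of the new minimizer satisfies*

$$
|\hat f(\mathbf x)-f'(\mathbf x)|\le\frac{B^2C}\lambda\left(\frac{k_{\rm p}}{n_{\rm p}}+\frac{k_{\rm u}}{n_{\rm u}}\right)\quad\text{for all }\mathbf x.
$$

*Proof.* Since $\pi c_1\le C$ and $c_{-1}\le C$, the sum $h$ of the deleted terms is Lipschitz in $\boldsymbol\alpha$ with constant $L=BC(k_{\rm p}/n_{\rm p}+k_{\rm u}/n_{\rm u})$. Let $\boldsymbol\alpha'$ minimize $J'=J-h$, and put $d=\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha'\|$. By strong convexity, both $J(\boldsymbol\alpha')-J(\hat{\boldsymbol\alpha})$ and $J'(\hat{\boldsymbol\alpha})-J'(\boldsymbol\alpha')$ are at least $\lambda d^2/2$. Adding them gives $\lambda d^2\le h(\boldsymbol\alpha')-h(\hat{\boldsymbol\alpha})\le Ld$. Thus $|\hat f-f'|\le Bd\le BL/\lambda$. □

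We can now prove the theorem.

*Proof of Theorem 1.* Put $y_{\rm p}=+1$, $y_{\rm u}=-1$ and $\theta=\lambda\rho/(2B^2C)$. For $s\in\{{\rm p},{\rm u}\}$, let

$$
\Delta_s=P_s(y_s\hat f\le0)-\frac1{n_s}\sum_{i=1}^{n_s}\mathbb 1[y_s\hat f(\mathbf x_i^s)\le\rho].
$$

By (2) and (3), the left side of (5) is at most $2\pi\Delta_{\rm p}+\Delta_{\rm u}$. It suffices to show that

$$
\Pr(\Delta_s>t)\le e^{2-2\theta n_st^2}\quad\text{for all }t>0. \tag{6}
$$

Indeed, for $t=\sqrt{\ln(15/\delta)/(2\theta n_s)}$ the right side equals $e^2\delta/15<\delta/2$, and a union bound over $s$ gives (5).

If $\theta\ge1$, deleting all examples in Lemma 3 gives $|\hat f|\le\rho/\theta\le\rho$, so $\Delta_s\le0$. Besides, $\Delta_s\le1$ always holds. We may therefore assume $\theta<1$ and $t<1$. We may also assume $k=\lfloor\theta n_s\rfloor\ge1$, since otherwise the right side of (6) exceeds $1$.

For each $k$-element set $I\subseteq\{1,\dots,n_s\}$, let $f_I$ be learned after deleting the summands of $\mathbf x_i^s$, $i\in I$. Lemma 3 gives $|\hat f-f_I|\le\rho/2$. Hence, at every input,

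$$
\mathbb 1[y_s\hat f\le0]\le\mathbb 1[y_sf_I\le\rho/2]\le\mathbb 1[y_s\hat f\le\rho]. \tag{7}
$$

Every index belongs to equally many sets $I$, so (7) shows that $\Delta_s$ is at most the average over $I$ of

$$
Z_I=P_s(y_sf_I\le\rho/2)-\frac1k\sum_{i\in I}\mathbb 1[y_sf_I(\mathbf x_i^s)\le\rho/2].
$$

Given the undeleted examples of both samples, $f_I$ is fixed, and the $k$ indicators in $Z_I$ are independent with mean $P_s(y_sf_I\le\rho/2)$. Lemma 2 thus gives $\mathbb E\,e^{vZ_I}\le e^{v^2/(8k)}$. For $v>0$, Jensen's inequality yields

$$
\mathbb E\,e^{v\Delta_s}\le\binom{n_s}{k}^{-1}\sum_I\mathbb E\,e^{vZ_I}\le e^{v^2/(8k)}.
$$

Markov's inequality with $v=4kt$ now gives $\Pr(\Delta_s>t)\le e^{-2kt^2}$. Since $k>\theta n_s-1$ and $t<1$, this proves (6). □

Theorem 1 confirms the convergence rate claimed in [1] for all parameter values. In the imbalanced setting of [1] we have $\pi\le1/2$, so (1) itself follows when $\rho\ln(15/\delta)\le4$. This covers, for example, $(\rho,\delta)=(0.5,0.01)$ and $(0.1,10^{-16})$. For $(\rho,\delta)=(1,0.05)$, the bound (5) is at most $1.2(\varepsilon_{\rm p}+\varepsilon_{\rm u})$.

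Compared with (1), the dependence on small margins improves from $1/\rho$ to $1/\sqrt\rho$. On the other hand, the confidence factor multiplies the complexity terms instead of being added to them.

### 4.2. Necessity Analysis

We say that (1) *fails* at $(\rho,\delta)$ if it is violated with probability greater than $\delta$ for some distribution, feature map, $\lambda$ and sample sizes.

**Theorem 4.** *Fix $\pi\in(0,1)$ and $c_1\ge c_{-1}>0$, and let $M=8C/(\pi^3c_{-1})$. Let $\rho>0$ and $\delta\in(0,1)$.*

*(a) If $\rho>M$, then (1) fails. It still fails if its last term is replaced by any $\eta(n_{\rm p},n_{\rm u},\delta)$ that tends to $0$ as $\min(n_{\rm p},n_{\rm u})\to\infty$.*

*(b) If $\rho\ln(15/\delta)>5M$, then (1) fails.*

*Proof.* Both examples have $B=1$. We specify only the law of $\phi(\boldsymbol X)$, which can be realized by inputs with densities and a piecewise constant $\phi$.

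(a) In both classes, let $\phi(\boldsymbol X)$ be uniform on the standard basis of $\mathbb R^N$. Set $\lambda=\pi c_{-1}/(2\rho n_{\rm p})$ and $n_{\rm u}=n_{\rm p}^2$. Then

$$
\varepsilon_{\rm p}=\pi\sqrt{M/\rho}<\pi,\qquad\varepsilon_{\rm u}=\varepsilon_{\rm p}/\sqrt{n_{\rm p}}.
$$

Choose $n_{\rm p}$ so large that $\varepsilon_{\rm p}+\varepsilon_{\rm u}+\eta<\pi$. Next, choose $N$ so large that this sum is less than $\pi-n/N$, and that the $n$ training features are distinct with probability greater than $\delta$.

On this event, we minimize (4) coordinate by coordinate. The coordinate of a positive example minimizes $\lambda w^2/2+\pi g(w)/n_{\rm p}$, whose right derivative is at most $\lambda(w-2\rho)$. This coordinate is therefore at least $2\rho$, which gives $\hat R_\rho(\hat{\boldsymbol\alpha})\le1-\pi$.

Every unseen coordinate is zero, and $R$ counts a zero output as an error. Hence $R(\hat{\boldsymbol\alpha})\ge1-n/N$, and

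$$
R(\hat{\boldsymbol\alpha})-\hat R_\rho(\hat{\boldsymbol\alpha})\ge\pi-n/N>\varepsilon_{\rm p}+\varepsilon_{\rm u}+\eta.
$$

(b) By (a), we may assume $\rho\le M$. Take $n_{\rm p}=\lfloor M/\rho\rfloor+1$, so that $M<\rho n_{\rm p}\le2M$. Then

$$
\rho\ln(1/\delta)>(5-\ln15)M>2M\ge\rho n_{\rm p},
$$

and hence $\delta<2^{-n_{\rm p}}$.

Let $\mathcal H=\mathbb R$. Let the feature be uniform on $\{-1,+1\}$ in the positive class and equal to $-1$ in the negative class. At $\lambda_0=\pi c_{-1}/(2\rho)$, we have $\varepsilon_{\rm p}=\pi\sqrt{M/(\rho n_{\rm p})}<\pi$. Fix $\lambda<\lambda_0$ for which $\varepsilon_{\rm p}<\pi$ still holds, and let $n_{\rm u}\to\infty$.

The fraction $q$ of unlabeled features equal to $+1$ tends to $\pi/2$ in probability. Independently, all features in the positive sample equal $+1$ with probability $2^{-n_{\rm p}}$. On the latter event,

$$
J(w)=\frac\lambda2w^2+\pi g(w)+c_{-1}\bigl(q\,\ell(-w)+(1-q)\,\ell(w)\bigr).
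$$

Its right derivative is at most $\lambda w-c_{-1}(\pi-q)$, so its minimizer satisfies $\hat w\ge c_{-1}(\pi-q)/\lambda$. This lower bound tends in probability to $\rho\lambda_0/\lambda>\rho$.

Whenever $\hat w>\rho$ on this event, we have $R(\hat w)=\pi/2$ and $\hat R_\rho(\hat w)=q-\pi$. Conditionally on the event, the left side of (1) therefore tends to $\pi$ in probability, while the right side tends to $\varepsilon_{\rm p}<\pi$. Since $2^{-n_{\rm p}}>\delta$, the probability of violation exceeds $\delta$ for large $n_{\rm u}$. □

For instance, $\pi=0.4$, $c_1=1.5$ and $c_{-1}=1$ give $M=150$. Thus, as a statement about all problems with $\pi\le1/2$, inequality (1) is true when $\rho\ln(15/\delta)\le4$ and false when $\rho\ln(15/\delta)>750$.

The examples also separate the two invalid steps noted in Section 1. In (a), we have $\|\hat{\boldsymbol\alpha}\|^2\ge4\rho^2n_{\rm p}>C/\lambda$, so the norm bound is false. In (b), a small $\rho$ allows $\lambda\ge4C$, and Lemma 3 then gives $|\hat w|\le2C/\lambda\le\sqrt{C/\lambda}$ for every sample. There the norm bound holds, and the failure comes from the deviation term.

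## 5. Conclusion

This paper proves a generalization bound for CSPU by comparing the empirical margin error with an average of hold-out errors. The published bound is false in general. Our proof retains its rate for all parameters, and recovers its exact form on a range of $\rho\ln(15/\delta)$ that is maximal up to a constant factor.

We have not determined the best constant in this range. It would also be of interest to know whether an equally short argument gives an additive confidence term when the margin is bounded.
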